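# Effective Dimension of Polynomial Heat and Wave Equations with Analytic Actuators and Limits of Model Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a power of $\log\log(1/\varepsilon)$, how many states a reduced-order model needs to reproduce the output of a semilinear heat or wave equation within $\varepsilon$, for all inputs of bounded amplitude on a finite time interval. The equation is posed on a closed analytic manifold of dimension $D$. It has a polynomial nonlinearity, analytic distributed actuators that are not all constant, and possibly a state delay. We assume uniformly bounded solutions and a nonzero linear transfer function. With $L=\log(1/\varepsilon)$, the least order lies between constant multiples of $(L/\log L)^\kappa$ and $L^\kappa$. The integer $\kappa$ is determined by the actuators and equals $D$ for a generic single actuator. Without the nonlinearity, order $O(L\log L)$ suffices in every dimension. A structure-preserving Galerkin projection attains the upper bound, while the lower bound holds for all nonlinear models whose state depends continuously on the input. The main tool is a singular value lower bound for the reduction error of a polynomial control system.

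## 1. Introduction

Model order reduction (MOR) replaces a large dynamical system by a reduced-order model (ROM) with nearly the same input-output behavior. For linear systems, its possibilities and limits are well understood. The Hankel singular values bound the error of every linear ROM from below [11]. For diffusion problems with few inputs, they decay rapidly in any spatial dimension [19]. A ROM can therefore be much smaller than a spatial discretization of the same accuracy.

Much work aims to carry this success over to nonlinear systems. Building on interpolation for structured [3] and polynomial [4] systems, Goyal, Pontes Duff and Benner [12] treat polynomial systems with, for instance, second-order or delay structure. They sample the leading Volterra kernels, compress the samples, and read off the order of the ROM from singular values. Their goal is a ROM that is accurate for all admissible inputs. This raises the question of how large such a ROM has to be for a given equation, and whether those singular values reveal it.

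The closest results do not answer this question. Bounds for Kolmogorov widths under holomorphic maps [6, 16] and for bilinear reachable sets [23] start from the widths of the input set, which do not decay for a ball of inputs. Redmann [20] proves Gramian-based upper error bounds for quadratic-bilinear systems. Sinai [21] gives lower bounds for linear widths of attractors. Linear widths, however, do not constrain ROMs built on nonlinear manifolds [13].

To illustrate our answer, consider the Chafee–Infante equation on the torus $\mathbb T^D=(\mathbb R/2\pi\mathbb Z)^D$:

$$
\dot v=\Delta v+pv-v^3+b\,u(t),\qquad y=\int b\,v,\qquad b=\cos x_1+\dots+\cos x_D. \tag{1}
$$

Its linear part has an exact realization of order one. Yet every model that is accurate to $\varepsilon=e^{-L}$ for all $|u|\le1$ needs at least a constant times $(L/\log L)^D$ states, for large $L$. A plain Fourier–Galerkin discretization needs $O(L^D)$. Thus, having one input and one output does not lower the exponent at all. We prove three main results.

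- **Theorem 1** bounds the error of every nonlinear ROM of a finite-dimensional polynomial system from below, in terms of singular values of a matrix of Lie brackets and Lie derivatives.
- **Theorem 2** determines the exponent of $L$ for each polynomial heat or wave equation on a closed analytic manifold, with or without delay. It assumes analytic actuators, uniformly bounded solutions and a nonzero linear transfer function.
- **Theorem 3** treats dissipative heat equations on $\mathbb T^D$ with a positive sensor profile. For a Baire-generic actuator of Gevrey order $\gamma$, the exponent, taken as an upper limit, is $\gamma D$. This is again the exponent of Fourier discretization.

Theorem 1 is a quantitative counterpart of the necessity part of Fliess's Lie rank theorem [9]. Its proof uses the Borsuk–Ulam argument of [7] and a determinant-doubling device familiar from linear bandits [1]. Generating new directions as products of actuator profiles is standard in controllability theory [2, 10, 18]. For a single actuator, products only give functions of that actuator, so we must also generate Laplacians. The algebras that arise are analogues of the Laplacian algebras of [17]. Gevrey regularity, which underlies the upper bounds, is classical; see, e.g., [8].

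Section 2 describes the setting. Section 3 develops the lower bounds, and Section 4 determines the least order. Section 5 covers parametric, Gevrey and linear cases. Section 6 gives examples and consequences for the algorithm of [12]. We use the following notation:

- $L=\log(1/\varepsilon)$, and $C$ denotes positive constants that may change from line to line.
- $\sigma_j(\cdot)$ is the $j$th largest singular value, taken to be zero beyond the rank.
- For vector fields $X,Y$ and a function $g$, we write $Xg=g'X$ and $\operatorname{ad}_XY=[X,Y]=Y'X-X'Y$.

## 2. Problem Setting and Function Spaces

### 2.1. Problem setting

Let $\Omega$ be a compact, connected, real-analytic Riemannian manifold of dimension $D$ without boundary, with Laplacian $\Delta\le0$. We consider

$$
(\mathcal Lv)(t)=P(v(t))+\sum_{i=1}^m b_iu_i(t),\qquad y(t)=\int_\Omega c\,v(t), \tag{2}
$$

with zero initial data and history. The linear part has order $q\in\{1,2\}$:

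$$
\mathcal Lv=\dot v-\Delta v-\beta v(\cdot-\tau)\qquad\text{or}\qquad \mathcal Lv=\ddot v+\nu\dot v-\Delta v-\beta v(\cdot-\tau).
$$

Here $\nu\ge0$, $\beta\in\mathbb R$ and $\tau>0$. We set $\tau=\infty$ for systems without delay. The polynomial $P(v)=\sum_{j=1}^dp_jv^j$ has degree $d\ge2$. All data are real, the sensor profile $c$ is continuous, and the actuator profiles $b_i$ are analytic, except in Section 5.2.

An input is *admissible* if it is piecewise continuous on $[0,T]$ and $|u_i|\le1$. Any other amplitude can be absorbed into the $b_i$. We use two assumptions.

**(B)** The solutions exist on $[0,T]$ and are bounded on $[0,T]\times\Omega$, uniformly over admissible inputs.

**(N)** $\int_\Omega c\,\Delta^jb_i\ne0$ for some $i$ and some $j\ge0$.

Assumption (B) always holds for small $T$. By the maximum principle, it holds for all $T$ if $q=1$, $d$ is odd and $p_d<0$. Assumption (N) says that the transfer function of the linear part is not zero. Indeed, by (F3) below, both statements mean that $c$ is not orthogonal to all eigencomponents of the $b_i$.

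**Definition 1.** A *model with $r$ states* assigns an output $\hat y$ on $[0,T]$ to each admissible input, subject to the following condition. For each $t<\min(T,\tau)$ there is a map $\xi_t$ from admissible inputs on $[0,t]$ to $\mathbb R^r$, continuous in the uniform norm, such that $\hat y(t')$ depends only on $\xi_t(u|_{[0,t]})$ and $u|_{(t,t']}$ whenever $t<t'\le\min(T,\tau)$. Its *error* is $\sup_u\sup_{t\le T}|y(t)-\hat y(t)|$. We write $r_*(\varepsilon)$ for the least number of states of a model with error at most $\varepsilon$.

This includes every well-posed system $\dot{\hat x}=\hat f(t,\hat x,u)$, $\hat y=\hat h(t,\hat x,u)$ in $\mathbb R^r$ with locally Lipschitz $\hat f$. No bound on $\hat f$, $\hat h$ or their complexity is imposed. The model may also contain state delays of length at least $\tau$. In particular, a structure-preserving ROM of order $r$ has $qr$ states.

**Definition 2.** Let $\mathcal A$ be the smallest algebra of functions that contains $1,b_1,\dots,b_m$ and is invariant under $\Delta$. The *effective dimension* $\kappa\le D$ is the largest number of elements of $\mathcal A$ whose differentials are linearly independent at some point.

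The identity $2\nabla a\cdot\nabla\tilde a=\Delta(a\tilde a)-a\Delta\tilde a-\tilde a\Delta a$ shows that $\mathcal A$ also contains the inner products of the gradients of its elements.

### 2.2. Results on analytic functions

Let $\lambda_j^2$ be the eigenvalues of $-\Delta$, and let $v_j$ be the coefficients of $v$ in an orthonormal eigenbasis. Let $\Pi_\lambda$ project onto the modes with $\lambda_j\le\lambda$. Define the spaces $\mathcal G_\rho$ by

$$
\|v\|_\rho^2=\sum_j(1+\lambda_j^2)^{D+1}e^{2\rho\lambda_j^{1/\gamma}}|v_j|^2 .
$$

We take $\gamma=1$ unless stated otherwise, and allow $\gamma>1$ only on $\mathbb T^D$. Three facts are needed.

**(F1)** By Boutet de Monvel's theorem [5, 15, 22], for small $\rho>0$ the space $\mathcal G_\rho$ consists, with equivalent norm, of the functions that extend holomorphically to the Grauert tube of radius $\rho$ with boundary values in $H^{D+1+(D-1)/4}$. Hence every analytic function lies in some $\mathcal G_\rho$ with $\rho>0$. Moreover, $v\in\operatorname{range}\Pi_\lambda$ is bounded by $Ce^{C\lambda}\|v\|_{L^2}$ on a fixed tube.

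The tube boundary has dimension $2D-1$, so $\mathcal G_{\rho_0}$ is an algebra for a fixed small $\rho_0>0$. So is $\mathcal G_0=H^{D+1}$. Bilinear complex interpolation gives

$$
\|vw\|_\rho\le C\|v\|_\rho\|w\|_\rho\qquad(0\le\rho\le\rho_0). \tag{3}
$$

On $\mathbb T^D$, (3) holds for every $\gamma\ge1$, because $|\cdot|^{1/\gamma}$ is subadditive.

**(F2)** For nonempty open $U\subset\Omega$ and $v\in\operatorname{range}\Pi_\lambda$, one has $\|v\|_{L^2(\Omega)}\le Ce^{C\lambda}\|v\|_{L^2(U)}$, with $C$ depending on $U$ [14].

**(F3)** Let $v$ be analytic and let $\ell$ be a continuous linear functional on $C^1(\Omega)$. If $\ell(\Delta^jv)=0$ for all $j\ge0$, then $\ell$ annihilates every eigencomponent $v^{(\lambda)}$ of $v$. To see this, note that $\sum_\lambda\cos(t\lambda)\ell(v^{(\lambda)})$ is holomorphic in a strip around the real axis and vanishes to infinite order at $0$. It is therefore zero, and averaging against $\cos(t\lambda)$ recovers each coefficient.

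Let $v_\lambda$ solve the Galerkin projection of (2) onto $\operatorname{range}\Pi_\lambda$.

**Lemma 1.** *The following hold uniformly over admissible inputs.*

*(a) Assume (B), and let all $b_i$ lie in some $\mathcal G_{\rho_1}$ with $\rho_1>0$, for an allowed value of $\gamma$. Then there is $\rho>0$ such that $\|v-v_\lambda\|_0\le Ce^{-\rho\lambda^{1/\gamma}}$ on $[0,T]$ for all large $\lambda$.*

*(b) Let $\gamma=1$. For every $R$ there are $T_0>0$ and $C$ with the following property. If $0<\rho\le\rho_0$ and $\|b_i\|_\rho\le R$, then on $[0,T_0]$ we have $\|v-v_\lambda\|_0\le Ce^{-\rho\lambda}$ and $\|v_\lambda\|_\rho\le1$. For $q=2$, also $\|\dot v_\lambda\|_\rho\le1$.*

*Proof.* See Appendix A. ∎

## 3. Lie Brackets and Lower Bounds for Arbitrary ROMs

### 3.1. Finite-dimensional polynomial systems

Consider a system on $\mathbb R^n$ with polynomial vector fields and a linear scalar output:

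$$
\dot x=f_0(x)+\sum_{i=1}^mu_if_i(x),\qquad x(0)=0,\qquad y=h(x). \tag{4}
$$

For $0\le l\le K$, $j_1,\dots,j_l\in\{0,\dots,m\}$ and $1\le i\le m$, form the vector fields and functions

$$
\operatorname{ad}_{f_{j_1}}\cdots\operatorname{ad}_{f_{j_l}}f_i,\qquad f_{j_1}\cdots f_{j_l}h. \tag{5}
$$

Let $\mathbf V_K(x)$ have these vector fields as columns, and let $\mathbf W_K(x)$ have the gradients of these functions as columns. Set $\mathbf H_K=\mathbf W_K^\top\mathbf V_K$. For a linear system, this is the Hankel matrix of Markov parameters, up to signs and zero rows and columns.

We first show how to recover derivatives from short experiments.

**Lemma 2.** *Let $\psi$ be holomorphic and bounded by $B$ on the polydisc $|\theta_j|\le2t_0$ in $\mathbb C^K$. Suppose that $t_0^{-1}\int_0^{t_0}|\psi|^2\,d\theta_K\le a^2$ for all $\theta_1,\dots,\theta_{K-1}\in[0,t_0]$. Then, for integers $0\le l\le K<J$,*

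$$
|\partial_1\cdots\partial_l\psi(0)|\le J(2J^2/t_0)^l\,(a+2^{1-J}B).
$$

*Proof.* The Taylor polynomial of total degree less than $J$ differs from $\psi$ by at most $2^{1-J}B$ on $[0,t_0]^K$. A Legendre expansion in $\theta_K$ bounds it there by $J(a+2^{1-J}B)$. Now apply Markov's inequality in $l$ variables. ∎

**Theorem 1.** *Let $0<\varepsilon<1$ and $K\ge1$. Suppose that*

$$
\Lambda\ge\max\{10,n,m,K,1/T,\|h\|,L\},\qquad \sum_{i=0}^m\|f_i(z)\|\le\Lambda\quad(z\in\mathbb C^n,\ \|z\|\le1).
$$

*Then there is a state $x_*$, reachable within time $T$ by an admissible input, with the following property. If a model of (4) with $r$ states has error at most $\varepsilon$, then*

$$
\sigma_{r+1}\big(\mathbf H_K(x_*)\big)\le\Lambda^{C_0K}\sqrt\varepsilon,
$$

*where $C_0$ is an absolute constant.*

*Proof.* We write $Q$ for positive quantities bounded by $\Lambda^{CK}$ with absolute $C$. Put $t_0=\Lambda^{-6}$ and $J=\lceil2\Lambda\rceil$, so that $J>K$ and $2^{-J}\le\varepsilon$.

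For $|u_i|\le1$, the right-hand side of (4) has Jacobian bounded by $2\Lambda$ on the complex ball of radius $1/2$. Consider compositions of its flows that start in the ball of radius $1/8$ and run for complex times of total modulus at most $1/(4\Lambda)$. They stay in the ball of radius $1/2$, and their Jacobians and inverse Jacobians are bounded by $2$.

Let $g_0=f_0$ and $g_i=f_0+f_i/2$. For indices $j_1,\dots,j_K$, set

$$
F_\theta=e^{\theta_Kg_{j_K}}\circ\dots\circ e^{\theta_1g_{j_1}}.
$$

Since $f_i=2(g_i-g_0)$, bounds for the expressions (5) with $g_{j_k}$ in place of $f_{j_k}$ pass to (5) with a factor $4^K$.

*Step 1: an input whose Gramian dominates all brackets.* Consider piecewise constant inputs that switch among the fields $g_j$. Let $\Psi(t)$ be the fundamental matrix of the linearization along the trajectory, and put

$$
Y_i(t)=\Psi(t)^{-1}f_i(x(t)),\qquad \mathbf G(t)=\varepsilon\mathbf I+\sum_{i=1}^m\int_0^tY_iY_i^\top .
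$$

Start at $t=0$. Whenever some continuation of duration $Kt_0$ at least doubles $\det\mathbf G$, append it. For $t\le1/(4\Lambda)$ we have $\varepsilon\mathbf I\preceq\mathbf G(t)\preceq2\Lambda\mathbf I$. Up to that time there can be at most $n\log_2(2\Lambda/\varepsilon)\le2\Lambda^2$ doublings. As $(2\Lambda^2+1)Kt_0\le1/(8\Lambda)$, the process stops at a time $t_*\le1/(8\Lambda)$.

Let $u_*$ be the resulting input and $x_*=x(t_*)$. Put $\Psi_*=\Psi(t_*)$ and

$$
\mathbf P=\Psi_*\big(\mathbf G(t_*)-\varepsilon\mathbf I\big)\Psi_*^\top .
$$

For every continuation, the eigenvalues of $\mathbf G(t_*)^{-1}\mathbf G(t_*+Kt_0)$ are at least one, and their product is less than two. Therefore

$$
\mathbf G(t_*+Kt_0)-\mathbf G(t_*)\preceq\mathbf G(t_*). \tag{6}
$$

For $\eta\in\mathbb R^n$, let $\psi(\theta)=\eta^\top F_\theta'(x_*)^{-1}f_i(F_\theta(x_*))$. This function is bounded by $2\Lambda\|\eta\|$ on the polydisc of Lemma 2. On $[0,t_0]^K$ it equals $\eta^\top\Psi_*Y_i(t_*+\sum_j\theta_j)$ along the corresponding continuation. So (6) gives

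$$
\int_0^{t_0}\psi^2\,d\theta_K\le\eta^\top\mathbf P\eta+4\varepsilon\|\eta\|^2.
$$

On the other hand, $\partial_1\cdots\partial_l\psi(0)=\eta^\top\operatorname{ad}_{g_{j_1}}\cdots\operatorname{ad}_{g_{j_l}}f_i(x_*)$. Writing $\mathbf V=\mathbf V_K(x_*)$, Lemma 2 yields

$$
\mathbf V\mathbf V^\top\preceq Q(\mathbf P+\varepsilon\mathbf I). \tag{7}
$$

*Step 2: inputs that the model cannot distinguish.* Let $\mathcal O(x)$ be the vector of the functions in (5). Cauchy estimates on nested balls bound it by $Q$ for $\|x\|\le1/2$. Hence $\mathbf W=\mathbf W_K(x_*)=\mathcal O'(x_*)^\top$ has norm at most $Q$.

Suppose two admissible inputs on $[0,t_*]$ give the same value of $\xi_{t_*}$, and let $x,\tilde x$ be the true states they produce. The model responds identically to all continuations. Thus $|h(F_\theta x)-h(F_\theta\tilde x)|\le2\varepsilon$ on $[0,t_0]^K$, and Lemma 2 gives

$$
\|\mathcal O(x)-\mathcal O(\tilde x)\|\le Q\varepsilon. \tag{8}
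$$

*Step 3: the antipodal argument.* Let $\mathcal F(w)=\mathcal O(x(t_*;u_*+w))$. For complex $w$ with $\|w\|_{L^2}\le1/(4\Lambda)$, the state has norm at most $3/8$. So $\mathcal F$ is holomorphic and bounded by $Q$ on this ball. Its derivative $S=\mathcal F'(0)$ satisfies

$$
\|\mathcal F(w)-\mathcal F(0)-Sw\|\le Q\|w\|_{L^2}^2\qquad\big(\|w\|_{L^2}\le1/(8\Lambda)\big).
$$

The adjoint is $(S^*\zeta)_i(t)=Y_i(t)^\top\Psi_*^\top\mathbf W\zeta$. Consequently, $SS^*=\mathbf W^\top\mathbf P\mathbf W$, $\|S\|\le Q$ and $\|S^*\zeta\|_\infty\le Q\|\zeta\|$. Let $Q_0\ge8\Lambda$ be a common value for all the $Q$ so far.

Suppose $\sigma=\sigma_{r+1}(S)>0$. In the span of the first $r+1$ right singular vectors, take the sphere of radius $\delta=\sigma/Q_0^2\le1/(8\Lambda)$. Its elements are continuous and satisfy $\|w\|_\infty\le Q_0\delta/\sigma\le1/2$, so $u_*\pm w$ are admissible. By the Borsuk–Ulam theorem, some such $w$ has $\xi_{t_*}(u_*+w)=\xi_{t_*}(u_*-w)$. Then (8) gives

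$$
Q_0\varepsilon\ge2\sigma\delta-2Q_0\delta^2\ge\sigma\delta .
$$

Hence $\sigma^2\le Q_0^3\varepsilon$, which also holds if $\sigma=0$. Finally, (7) implies $\mathbf H_K\mathbf H_K^\top\preceq Q(SS^*+\varepsilon\mathbf I)$ at $x_*$. Comparing the $(r+1)$st eigenvalues proves the theorem. ∎

### 3.2. Structured polynomial equations

For $t\le\tau$, equation (2) has the form (4), with state $v$ if $q=1$ and $(v,w)=(v,\dot v)$ if $q=2$. Its vector fields are polynomial maps on analytic functions, so (5) and the entries of $\mathbf H_K$ are defined algebraically.

For a function $a$ on $\Omega$ and an expression $F$, we write

$$
\langle F\rangle=F,\quad Z_a=a\quad(q=1),\qquad\qquad \langle F\rangle=(0,F),\quad Z_a=(a,0)\quad(q=2).
$$

Let $\mathfrak I$ be the span of all brackets in (5), of any length. It is an ideal in the Lie algebra generated by $f_0,\dots,f_m$. Let $\mathcal C$ be the space of analytic functions $a$ with $\langle a\rangle\in\mathfrak I$. It contains the $b_i$.

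For $a\in\mathcal C$ we have $Z_a\in\mathfrak I$, because $Z_a=[\langle a\rangle,f_0]+\nu\langle a\rangle$ when $q=2$. Direct differentiation gives

$$
E_a:=[Z_a,f_0]=\langle\Delta a+P'(v)a\rangle,\qquad
\operatorname{ad}_{Z_{a_1}}\cdots\operatorname{ad}_{Z_{a_j}}f_0=\langle P^{(j)}(v)\,a_1\cdots a_j\rangle\quad(j\ge2). \tag{9}
$$

Taking $j=d$ shows that $\mathcal C$ is closed under $d$-fold products.

We say that $a\in\mathcal C$ has *cost* $(K,M)$ if $Z_a$ is a linear combination of the brackets (5) with $l\le K$ whose coefficients have absolute sum at most $M$. If $a$ has cost $(K,M)$ and $a_2,\dots,a_d$ have cost $(K_0,M_0)$, then

$$
a\,a_2\cdots a_d\ \text{ has cost }\ (K+C,\ CM_0^{d-1}M), \tag{10}
$$

where $C$ depends only on $K_0$, $P$ and $\nu$. Indeed, $d!\,p_d\langle aa_2\cdots a_d\rangle=-\operatorname{ad}_XZ_a$ with $X=\operatorname{ad}_{Z_{a_2}}\cdots\operatorname{ad}_{Z_{a_d}}f_0$. By the Jacobi identity, $\operatorname{ad}_X$ is a polynomial in the $\operatorname{ad}_{f_j}$ of degree at most $C$ and absolute coefficient sum at most $CM_0^{d-1}$.

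The next lemma turns Theorem 1 into a statement about matrices that do not depend on $x_*$.

**Lemma 3.** *For each $R\ge1$ there is a constant $C$, independent of the $b_i$, with the following property. Let $L\ge C$, and let $\|b_i\|_\rho\le R$ for some $\rho\in[L^{-R},\rho_0]$, with $\gamma=1$. Let $e,a_1,\dots,a_N,\tilde a_1,\dots,\tilde a_N\in\mathcal C$ have cost $(K,M)$, where $1\le K\le L$. If a model of (2) with $r$ states has error at most $\varepsilon$, then*

$$
\sigma_{r+1}(\mathbf\Gamma)\le NM^dL^{CK}\sqrt\varepsilon,\qquad\text{where}\quad \mathbf\Gamma_{ij}=\int_\Omega c\,e^{d-2}\tilde a_ia_j .
$$

*Proof.* Put $K'=2dK$. At every state,

$$
Z_{a_j}Z_{\tilde a_i}Z_e^{\,d-2}f_0^{\,q}h=d!\,p_d\,\mathbf\Gamma_{ij}.
$$

Expanding the inner $d-1$ fields into Lie derivatives shows that $d!\,p_d\mathbf\Gamma=\mathbf R_1^\top\mathbf H_{K'}(x)\mathbf R_2$ for every analytic $x$, with $\|\mathbf R_1\|\|\mathbf R_2\|\le N2^{dK}M^d$. It therefore suffices to find one $x$ with $\sigma_{r+1}(\mathbf H_{K'}(x))\le L^{CK}\sqrt\varepsilon$.

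Take $\lambda=4L/\rho$ and $T_0\le\min(T,\tau)$ as in Lemma 1(b). On $[0,T_0]$, the model has error at most $2\varepsilon$ for the Galerkin system. Equip that system with the norm $\|\cdot\|_0$. By Weyl's law and (3), Theorem 1 applies to it with $\Lambda=L^C$. We obtain a state $x_*$, whose components satisfy $\|\cdot\|_\rho\le1$, at which the Galerkin matrix obeys

$$
\sigma_{r+1}\big(\mathbf H^\lambda_{K'}(x_*)\big)\le L^{CK}\sqrt\varepsilon .
$$

It remains to compare $\mathbf H^\lambda_{K'}(x_*)$ with $\mathbf H_{K'}(x_*)$. Each entry is a signed sum of at most $2^{K'}$ expressions $f_{j_1}\cdots f_{j_l}h(x_*)$ with $l\le2K'+1$. By the product rule, each expression is a sum of at most $(Cl)^l$ terms. Each term is the integral of $c$ against a function built from $x_*$ and the $b_i$ by $O(l)$ multiplications and at most $l$ applications of $\Delta$. The Galerkin system gives the same terms with at most $l$ projections $\Pi_\lambda$ inserted.

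Remove these projections one at a time. Use (3) and, with $\delta=\rho/(2l)$, the estimates

$$
\|\Delta v\|_{\rho'-\delta}\le\delta^{-2}\|v\|_{\rho'},\qquad \|(I-\Pi_\lambda)v\|_{\rho'-\rho/2}\le\varepsilon^2\|v\|_{\rho'} .
$$

The total loss of radius is at most $\rho$, and there are at most $C^K$ entries. So the two matrices differ by at most $L^{CK}\varepsilon^2$ in norm, which completes the proof. ∎

Products alone keep a single actuator within the functions of that actuator. The following lemma is what allows one input to excite several spatial dimensions.

**Lemma 4.** *Let $b$ be one of the $b_i$, and put $\phi=b^{d-1}$. Let $\mathcal S$ be the set of analytic functions $a$ such that $\phi^na\in\mathcal C$ for some $n$. Then $\mathcal S$ is a linear space that is closed under $d$-fold products and under $\Delta$. For each $j$, an exponent $n$ with $\phi^n\Delta^jb\in\mathcal C$, and a cost for this function, can be chosen independently of $b$.*

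*Proof.* See Appendix B. ∎

## 4. Determining the Least Order

We can now prove the main result.

**Theorem 2.** *Consider (2) with $d\ge2$ and analytic actuators that are not all constant. Assume (B) and (N). Then, for all sufficiently small $\varepsilon$,*

$$
C^{-1}\Big(\frac{L}{\log L}\Big)^{\kappa}\le r_*(\varepsilon)\le C\,L^{\kappa}.
$$

*The upper bound is attained by a structure-preserving Galerkin projection. In particular, $\log r_*(\varepsilon)/\log\log(1/\varepsilon)\to\kappa$ as $\varepsilon\to0$.*

The exponent does not depend on the nonlinearity, the order in time, the delay, the horizon, the input amplitude or the sensor, as long as the hypotheses hold.

*Proof of the lower bound.* Choose an actuator $b\not\equiv0$, and let $\phi$ and $\mathcal S$ be as in Lemma 4. By analyticity, $b\ne0$ almost everywhere.

*Step 1: independent multipliers.* Let $\mathcal B$ be the algebra generated by $\mathcal S$ and $1/b$ on $\{b\ne0\}$. For $a,\tilde a\in\mathcal S$, the functions $\Delta(b^d)$, $\Delta(b^{d-1}a)$ and $\Delta(b^{d-2}a\tilde a)$ lie in $\mathcal S$. Expanding them in this order shows that $|\nabla b|^2$, $\nabla b\cdot\nabla a$ and $\nabla a\cdot\nabla\tilde a$ lie in $\mathcal B$. By the chain rule, $\mathcal B$ is invariant under $\Delta$. Hence $\mathcal A\subset\mathcal B$.

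Every element of $\mathcal B$ is a polynomial in $b^{\pm1}$ and in functions $b^{d-2}a$ with $a\in\mathcal C$. Moreover, $b$ is locally a smooth function of $b^{d-2}b$. By the definition of $\kappa$, there are functions $\phi_1,\dots,\phi_\kappa\in b^{d-2}\mathcal C$ with independent differentials at some point. By analyticity,

$$
\boldsymbol\phi=(\phi_1,\dots,\phi_\kappa):\Omega\to\mathbb R^\kappa
$$

is a submersion almost everywhere. Multiplication by $\phi_j$ preserves $\mathcal C$, with cost governed by (10).

*Step 2: a nonzero measure.* There is $a_0\in\mathcal C$ with $\int c\,a_0\phi>0$. Otherwise these integrals would all vanish. For $a=\Delta^jb_i\in\mathcal S$, we would then have $\int c\,a\phi^n=0$ for all $n\ge n_0$, with some $n_0\ge1$. The polynomials

$$
\big(1-(1-\phi^2/\|\phi\|_\infty^2)^l\big)^{n_0}
$$

contain only such powers of $\phi$, and they tend boundedly to $1$ almost everywhere as $l\to\infty$. This would give $\int c\,a=0$ for all $i,j$, contrary to (N).

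Let $\mu$ be the image of the signed measure $c\,a_0\phi\,d\mathrm{vol}$ under $\boldsymbol\phi$. By Sard's theorem, the critical values form a compact null set. Its preimage is null, since $\boldsymbol\phi$ is a submersion almost everywhere. Over the regular values, $\boldsymbol\phi$ is a proper submersion, so $\mu$ has a continuous density there. As $\mu(\mathbb R^\kappa)>0$, this density is at least some $c_1>0$ on a ball $B(z_0,2\delta)$.

*Step 3: a moment matrix.* Choose $R>2\delta$ with $\boldsymbol\phi(\Omega)\subset B(z_0,R)$, and put $\omega(z)=1-|z-z_0|^2/R^2$. Let $k\ge1$, and let $p$ be a real polynomial of degree at most $k$ whose monomial coefficient vector has Euclidean norm one. Then $p^2\le e^{C_1k}$ on $B(z_0,R)$. A Legendre expansion on a cube gives $\int_{B(z_0,\delta)}p^2\ge e^{-C_1k}$. For a sufficiently large fixed integer $l$, it follows that

$$
\int\omega^{lk}p^2\,d\mu\ \ge\ c_1\Big(1-\frac{\delta^2}{R^2}\Big)^{lk}e^{-C_1k}-\|\mu\|\Big(1-\frac{4\delta^2}{R^2}\Big)^{lk}e^{C_1k}\ \ge\ e^{-Ck}. \tag{11}
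$$

Apply Lemma 3 with

$$
e=b,\qquad a_\alpha=a_0\,\omega(\boldsymbol\phi)^{lk}\boldsymbol\phi^\alpha,\qquad\tilde a_\alpha=b\,\boldsymbol\phi^\alpha\qquad(|\alpha|\le k).
$$

By (10), these functions have cost $(Ck,C^k)$. The matrix $\mathbf\Gamma$ has size $N=\binom{k+\kappa}{\kappa}$ and entries $\int\omega^{lk}z^{\alpha+\alpha'}d\mu$. By (11), its least eigenvalue is at least $e^{-Ck}$. A model with $r<N$ states and error at most $\varepsilon$ would therefore give

$$
e^{-Ck}\le L^{Ck}e^{-L/2}.
$$

This is false for $k=\lfloor c_2L/\log L\rfloor$ with $c_2>0$ small and $L$ large. Hence $r_*(\varepsilon)\ge N\ge C^{-1}(L/\log L)^\kappa$. ∎

*Proof of the upper bound.* Choose $a_1,\dots,a_\kappa\in\mathcal A$ and an analytic coordinate box $U$ on which they are the first $\kappa$ coordinates. Let

$$
\mathcal H=\{v\text{ analytic}:\ \mathrm dv\wedge\mathrm da_1\wedge\dots\wedge\mathrm da_\kappa\equiv0\}.
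$$

By analytic continuation, an analytic function belongs to $\mathcal H$ exactly when its restriction to $U$ depends only on $a_1,\dots,a_\kappa$. So $\mathcal H$ is an algebra, and it contains $\mathcal A$ by the maximality of $\kappa$. Since $\Delta a_i$ and $\nabla a_i\cdot\nabla a_j$ lie in $\mathcal A$, the chain rule gives $\Delta\mathcal H\subset\mathcal H$.

By (F3), $\mathcal H$ contains the eigencomponents of its elements. Thus $\Pi_\lambda$ maps $\mathcal H$ onto

$$
\mathcal V_\lambda=\mathcal H\cap\operatorname{range}\Pi_\lambda ,
$$

and the Galerkin ROM on $\mathcal V_\lambda$ has the solution $v_\lambda$. By Lemma 1(a), its error is at most $\varepsilon$ for $\lambda=CL$.

It remains to bound $\dim\mathcal V_\lambda$. By (F1), each $v\in\mathcal V_\lambda$ is a holomorphic function of $(a_1,\dots,a_\kappa)$ on a fixed polydisc about the center of $U$, bounded by $Ce^{C\lambda}\|v\|_{L^2}$. If its Taylor coefficients of degree less than $J$ vanish, then $|v|\le C2^{-J}e^{C\lambda}\|v\|_{L^2}$ on a fixed smaller box. For $J=\lceil C'\lambda\rceil$ with $C'$ large, (F2) forces $v=0$. Hence $\dim\mathcal V_\lambda\le J^\kappa\le CL^\kappa$. ∎

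**Remark 1.** The lower bound also applies to high-fidelity discretizations of (2). If the discretization has output error at most $\varepsilon$, then any ROM within $\varepsilon$ of it needs at least $r_*(2\varepsilon)$ states.

## 5. Extension to Parametric and Special Cases

### 5.1. Parametric case

Let $p_1,\dots,p_d,\nu,\beta$ range over a bounded parameter set on which (B) holds uniformly. The space $\mathcal V_\lambda$ does not depend on these parameters, and the constants in Lemma 1 are uniform. So a single basis of size $O(L^\kappa)$ serves all parameter values. The lower bound applies at any one value with $\deg P\ge2$. The exponent is therefore still $\kappa$.

### 5.2. Gevrey actuators

For $\gamma\ge1$, let $\mathcal X_\gamma$ be the Hilbert space of real functions on $\mathbb T^D$ with $\sum_{n\in\mathbb Z^D}e^{2|n|^{1/\gamma}}|\hat b_n|^2<\infty$. Oscillations on well-separated scales act like additional spatial variables, which leads to the following result.

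**Theorem 3.** *Let $\Omega=\mathbb T^D$ and $m=q=1$. Let $d\ge3$ be odd, $p_d<0$ and $c>0$. For every $b\in\mathcal X_\gamma$, Fourier–Galerkin projection gives $r_*(\varepsilon)=O(L^{\gamma D})$. For all $b$ in a residual subset of $\mathcal X_\gamma$,*

$$
\limsup_{\varepsilon\to0}\frac{\log r_*(\varepsilon)}{\log\log(1/\varepsilon)}=\gamma D .
$$

*Proof.* The upper bound follows from Lemma 1(a). For the lower bound, fix $0<\theta<\gamma D$ and $L_1$. Let $\mathcal U$ be the set of $b$ for which, at some $L>L_1$, the infimum of the errors of models with at most $L^\theta$ states exceeds $e^{-L}$. By the maximum principle and Gronwall's inequality, the output depends continuously on $b$, uniformly in $u$ and $t$. So $\mathcal U$ is open. By Baire's theorem, it suffices to show that $\mathcal U$ is dense.

Let $b_0$ be a trigonometric polynomial with nonzero mean. Fix an integer $I$ with $ID>\theta(2+I/\gamma)$. For large $k$, set

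$$
B=2k+1,\qquad \psi_{ij}=\cos(jB^ix_j)\quad(1\le i\le I,\ 1\le j\le D),
$$

$$
\eta=\exp\big(-2(DB^I)^{1/\gamma}\big),\qquad b=b_0+\eta\sum_{i,j}\psi_{ij},\qquad L=k^2\log(1/\eta).
$$

Then $b\to b_0$ in $\mathcal X_\gamma$ as $k\to\infty$, and $L^\theta<(k+1)^{ID}$ for large $k$. The analytic norm of $b$ at radius $\rho=(DB^I)^{-1}\ge L^{-C}$ stays bounded, so Lemma 3 applies with a fixed $R$.

The function $b$ involves a bounded number of eigenvalues of $-\Delta$, all integers of size at most $k^C$. Each $\psi_{ij}$ has an eigenvalue of its own. By Lagrange interpolation, each of the functions $1$ and $\psi_{ij}$ is a polynomial in $\Delta$ applied to $b$, of bounded degree and with coefficients at most $k^C/\eta$. Lemma 4 gives a fixed even $n$ such that $\phi^n$ and $\phi^n\psi_{ij}$ lie in $\mathcal C$ with cost $(C,k^C/\eta)$.

In Lemma 3, take

$$
e=\phi^n,\qquad a_\alpha=\tilde a_\alpha=b\,(b^{d-2}\phi^n)^{IDk}\prod_{i,j}\psi_{ij}^{\alpha_{ij}}\qquad(0\le\alpha_{ij}\le k).
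$$

By (10), the cost is $(Ck,(k/\eta)^{Ck})$. The quadratic form of $\mathbf\Gamma$ is the integral of $p(\psi)^2$ against a nonnegative weight, where $p$ has degree at most $k$ in each of its $ID$ variables. On a fixed closed cube $U$ where $b_0\ne0$, this weight is at least $e^{-Ck}$.

Since $p(\psi)$ has period $2\pi/B$ in every coordinate, $\int_Up(\psi)^2\ge C^{-1}\int_{\mathbb T^D}p(\psi)^2$. A relation $\sum_in_iB^i=0$ with integers $|n_i|\le2k$ forces all $n_i$ to vanish. Therefore the mean of $p(\psi)^2$ over $\mathbb T^D$ equals the mean of $p((\cos t_{ij}))^2$ over $\mathbb T^{ID}$. For a unit coefficient vector, a Chebyshev expansion bounds this mean below by $e^{-Ck}$.

Thus $\mathbf\Gamma\succeq e^{-Ck}\mathbf I$. A model with fewer than $(k+1)^{ID}$ states and error at most $2e^{-L}$ would give $e^{-Ck}\le(L/\eta)^{Ck}e^{-L/2}$. This fails for large $k$, so $b\in\mathcal U$. ∎

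### 5.3. Linear case

For comparison, we give the standard Krylov argument in the present setting.

**Proposition 1.** *If $P$ is linear and the $b_i$ are analytic, a Galerkin ROM of order $O(L\log L)$ has error at most $\varepsilon$, in every dimension $D$.*

*Proof.* Let $\Phi(t,z)$ be the fundamental solution of the scalar equation obtained by replacing $\Delta$ with $z$, including the term $p_1$. Modes beyond $\lambda=CL$ contribute $O(\varepsilon^2)$. Cover $[-\lambda^2,0]$ by $[-1,0]$ and $O(\log L)$ disjoint dyadic intervals, and call all these intervals $I_j$.

On the disc concentric with $I_j$ of radius $|I_j|$, we have $\operatorname{Re}z\le1$ and $|z|\le4\lambda^2$. Hence $|\Phi(t,z)|\le e^{CL}$ there. Polynomials of degree $J=O(L)$ therefore approximate $\Phi(t,\cdot)$ on $I_j$ within $\varepsilon^2$.

Project onto the span of $\Delta^l\mathbf 1_{I_j}(\Delta)b_i$ for $l\le J$. The projected Laplacian is block diagonal. Its $j$th block has spectrum in $\overline{I_j}$ and reproduces the action of polynomials of degree at most $J$ on $\mathbf 1_{I_j}(\Delta)b_i$. So the error is $O(\varepsilon^2)$. ∎

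## 6. Examples and Consequences for Dominant Subspaces

**Generic actuators.** For $m=1$, we have $\kappa=D$ whenever

$$
\mathrm db\wedge\mathrm d\Delta b\wedge\dots\wedge\mathrm d\Delta^{D-1}b\ne0
$$

at a fixed point. This expression is a polynomial in the jet of $b$. It is not the zero polynomial, because the derivatives of order $2j+1$ can be chosen successively to prescribe $\mathrm d\Delta^jb$. Every finite jet is attained by a finite sum of eigenfunctions. Hence $\kappa=D$ on a $C^\infty$-open and dense set of analytic profiles.

**The Chafee–Infante equation.** In (1), put $s_l=\sum_j\cos^lx_j$. Then $\nabla b\cdot\nabla s_l=l(s_{l-1}-s_{l+1})$, so all $s_l$ lie in $\mathcal A$. The Jacobian of $s_1,\dots,s_D$ is a nonzero multiple of a Vandermonde determinant times $\prod_j\sin x_j$. Thus $\kappa=D$. Assumptions (B) and (N) hold, which proves the claim in Section 1. By reflection, the same holds on $(0,\pi)^D$ with Neumann conditions.

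**One-dimensional cases.** A single nonconstant actuator has $\kappa=1$ exactly when $\Delta b$ and $|\nabla b|^2$ are locally functions of $b$ near its regular points, that is, when $b$ is isoparametric. The height function on a sphere is an example.

We finally apply Algorithm 1 of [12] to (2), with $m=1$ and fixed parameters. Let $\mathcal K(s)$ be the frequency-domain form of the linear part. The algorithm samples matrices $\mathbf V,\mathbf W$ at $\tilde r$ pairs of interpolation points. It then computes singular values of horizontal and vertical concatenations of the matrices $\mathbf W^\top\mathbf A^{(l)}\mathbf V$, where the coefficients $\mathbf A^{(l)}$ of $\mathcal K$ are combinations of $I$ and $\Delta$. Let $\hat\sigma_k$ denote either sequence of singular values, divided by $\tilde r$.

**Corollary 1.** *Assume the hypotheses of Theorem 2. Let all interpolation points lie in a fixed compact segment of the imaginary axis on which $\mathcal K$ is invertible. Then $\hat\sigma_k\le Ce^{-k/C}$, uniformly in the number and position of the points. In contrast, for large $r$, every model with $r$ states has error at least $\exp(-Cr^{1/\kappa}\log r)$. Consequently, if $\kappa\ge2$, the error of a ROM of order $r$ cannot be bounded for all $r$ by $C(\sum_{k>r}\hat\sigma_k)^\theta$ with fixed $C,\theta>0$.*

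*Proof.* The columns of $\mathbf V$ are values of the $d$ functions

$$
\mathcal K(s)^{-1}b,\qquad p_j\,\mathcal K(s)^{-1}\big(\mathcal K(s)^{-1}b\big)^j\quad(2\le j\le d).
$$

These are holomorphic near the segment with values in $\mathcal G_0\subset H^2$. Polynomials in $s$ of degree less than $J$ approximate them within $Ce^{-J/C}$. The columns of $\mathbf W$ are uniformly bounded in $L^2$. Each concatenation is therefore within $C\tilde re^{-J/C}$ of a matrix of rank $O(J)$. The lower error bound is a restatement of Theorem 2. ∎

## 7. Conclusions

For polynomial heat and wave equations on closed analytic manifolds, with analytic actuators and under (B) and (N), the least order of an input-independent ROM is $(\log(1/\varepsilon))^{\kappa+o(1)}$. Generically, $\kappa$ is the spatial dimension, even for one input and an arbitrarily weak nonlinearity. No model in the sense of Definition 1 improves on Galerkin projection by more than a power of $\log\log(1/\varepsilon)$. When $\kappa\ge2$, the singular values used in [12], sampled on a fixed band, underestimate the required order at small tolerances.

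These results are asymptotic and do not rule out small ROMs at moderate accuracy or for restricted input families. We have not closed the gap of $(\log L)^\kappa$ in Theorem 2. Boundary control, fractional operators, and ROMs with shorter delays or general memory are not covered.

## Appendix A. Proof of Lemma 1

Write $bu=\sum_ib_iu_i$. The full and projected equations read

$$
v=\Phi*\Pi\,(P(v)+bu),\qquad \Pi\in\{I,\Pi_\lambda\}. \tag{12}
$$

The fundamental solution $\Phi(t)$ of $\mathcal L$ is a function of $\Delta$ that is uniformly bounded for $t\le T$. For $q=2$, so is $\dot\Phi(t)$. Without delay, this follows from the scalar energy estimate, and the delay is handled by Gronwall's inequality.

Part (b) now follows from (3), the contraction principle in $\mathcal G_\rho$, and Gronwall's inequality in $\mathcal G_0$.

For part (a), we use another consequence of (3) and Gronwall's inequality. Suppose $\bar v$ is bounded by $R$ in $\mathcal G_\rho$ and satisfies (12) up to a residual of norm $\delta\le\delta_0(R)$. Then the solution of (12) exists in $\mathcal G_\rho$ on $[0,T]$ and is within $C(R)\delta$ of $\bar v$. The constants are independent of $\rho\in[0,\rho_0]$ and $\lambda$.

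By (B), Moser's inequality and Gronwall's inequality, $v$ is uniformly bounded in $H^{D+2}$. Put $R=1+2\sup\|v\|_0$ and $\bar v=\Pi_{\bar\lambda}v$. The residual of $\bar v$ in the full equation is

$$
(\bar v-v)+\Phi*(P(v)-P(\bar v)),
$$

which is $O(1/\bar\lambda)$ in $\mathcal G_0$. Fix $\bar\lambda$ so that this is at most $\delta_0(R)/2$.

We may assume $\rho_1\le\rho_0$. Both $\bar v$ and its residual $\bar v-\Phi*(P(\bar v)+bu)$ are then uniformly bounded in $\mathcal G_{\rho_1}$. Since $\|\cdot\|_\rho$ is log-convex in $\rho$, there is $\rho>0$, independent of $u$, for which they are bounded by $R$ and $\delta_0(R)$, respectively. Hence $v$ is uniformly bounded in $\mathcal G_\rho$.

Finally, $\Pi_\lambda v$ satisfies the projected equation up to $\Phi*\Pi_\lambda(P(v)-P(\Pi_\lambda v))$, which is $O(e^{-\rho\lambda^{1/\gamma}})$ in $\mathcal G_0$. The residual estimate in $\mathcal G_0$ completes the proof. ∎

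## Appendix B. Proof of Lemma 4

Since $\phi\mathcal C\subset\mathcal C$, the set $\mathcal S$ is a linear space closed under $d$-fold products. We prove its invariance under $\Delta$.

Shift $v$ by a constant to obtain a variable $z$ with $P^{(d-1)}(v)=d!\,p_dz$. Write $P'(v)=\sum_{j=0}^{d-1}\pi_jz^j$, and set $A=\Delta+\pi_0$ and $\chi=(-1)^q$. For a polynomial $F=\sum F_{ij}\zeta_1^i\zeta_2^j$, define

$$
F\cdot a=\sum F_{ij}\,\phi^iA(\phi^ja).
$$

We first find a homogeneous $F$ such that

$$
F(1,1)\ne0\qquad\text{and}\qquad F\cdot a\in\mathcal C\quad\text{for all }a\in\mathcal C. \tag{13}
$$

Let $X=\phi z$ if $q=1$, and $X=(\phi z,-\phi w)$ if $q=2$. For every analytic $a$ and $j\ge0$,

$$
[X,\langle az^j\rangle]=(j+\chi)\langle\phi az^j\rangle. \tag{14}
$$

*The case $d\ge3$.* By (9), $\langle\phi z\rangle\in\mathfrak I$. Hence $X\in\mathfrak I$, since $X=[\langle\phi z\rangle,f_0]+\nu\langle\phi z\rangle$ for $q=2$. Define $e_i$ by $\sum_ie_it^i=\prod_{j=1}^{d-1}(t-j-\chi)$. By (14), all positive powers of $z$ cancel in the sum

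$$
\sum_{i=0}^{d-1}e_i\operatorname{ad}_X^iE_{\phi^{d-1-i}a}=\langle F\cdot a\rangle,\qquad F=\prod_{j=1}^{d-1}\big(\chi\zeta_1-(j+\chi)\zeta_2\big).
$$

For $a\in\mathcal C$, the left-hand side lies in $\mathfrak I$. Also $|F(1,1)|=(d-1)!$. This proves (13).

*The case $d=2$.* Here $\phi=b$, $A=\Delta$, and $\mathcal C$ is closed under products. The field $\tilde X=X+Z_{\Delta b/(2p_2)}$ lies in $\mathfrak I$. Indeed, $2p_2\tilde X$ equals $E_b$ for $q=1$ and $[E_b,f_0]+\nu E_b$ for $q=2$. For $a\in\mathcal C$, we obtain $[\tilde X,E_a]-(1+\chi)E_{ab}=\langle\mathcal R(a)\rangle$, where

$$
\mathcal R(a)=\chi b\Delta a-(1+\chi)\Delta(ba)+a\Delta b\in\mathcal C .
$$

In particular,

$$
\mathcal R(b^j)=-(j+\chi)\,b^j\Delta b-j(j+1+2\chi)\,b^{j-1}|\nabla b|^2 .
$$

Thus $b\mathcal R(b^2)$ and $\mathcal R(b^3)$ are combinations of $b^3\Delta b$ and $b^2|\nabla b|^2$. The determinant of their coefficients is $2$ for $\chi=-1$ and $14$ for $\chi=1$. Hence $b^3\Delta b\in\mathcal C$, and so $b^3\mathcal R(a)-a\,b^3\Delta b\in\mathcal C$. This is (13) with $F=\zeta_1^3(\chi\zeta_1-(1+\chi)\zeta_2)$.

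*Conclusion.* Suppose $\phi^na\in\mathcal C$. By (13), $(G\zeta_2^nF)\cdot a\in\mathcal C$ for every real polynomial $G$. Since $A$ has order two, its triple commutator with multiplication by $\phi$ vanishes. Hence $(G(\zeta_1-\zeta_2)^3)\cdot a=0$ for every $G$.

The homogeneous polynomials $\zeta_2^nF$ and $(\zeta_1-\zeta_2)^3$ have no common zero in $\mathbb C^2$ other than the origin. By the Nullstellensatz, and after taking real parts, the real ideal they generate contains a power $\zeta_1^{n'}$. Thus $\phi^{n'}Aa\in\mathcal C$, and $\Delta a=Aa-\pi_0a\in\mathcal S$.

All the identities used have coefficients that depend only on $P$, $\nu$, $q$ and $n$. Iterating them from $a=b$ gives the last assertion of the lemma. ∎
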